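# Eigen Analysis of Conjugate Kernel and Neural Tangent Kernel for Heavy-Tailed Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the conjugate kernel and neural tangent kernel of infinitely wide deep networks on high-dimensional mixture data. Li, Han & Yang (2025) described their isolated eigenvalues and eigenvectors for centered Gaussian mixtures, and asked what happens under heavy tails. We answer this for mixtures generated by independent entries, with nonzero means and any tail index above two. Under a finite fourth moment, we determine all isolated eigenvalues and their eigenprojections, which depend on skewness and kurtosis. We then show that $x^4\mathbb P(|y|>x)\to0$ is the sharp condition for the outliers to remain isolated. Our main result goes past this threshold, where the number of outliers can diverge. Informative eigenspaces persist at deterministic positions, but they obey a different equation. The signal in the covariance traces disappears from it, while the signal in the means and covariance shapes remains.

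## 1. Introduction

Much of the theory of wide neural networks rests on two kernel matrices. The conjugate kernel (CK) is the Gram matrix of the hidden features. The neural tangent kernel (NTK, Jacot et al., 2018) drives gradient descent at infinite width. Eigenvalues outside the bulk are of particular interest, because their eigenvectors can carry the class structure of the data.

These eigenvalues have been studied mainly for light-tailed inputs. El Karoui (2010) linearized kernel matrices in spectral norm under more than four moments, and Couillet & Benaych-Georges (2016) analyzed kernel spectral clustering of Gaussian mixtures. Outliers that depend on a fourth moment appear in Fan & Montanari (2019) and Benigni & Péché (2022). At proportional width, Wang et al. (2024) followed input spikes through the layers, and Cranston et al. (2026) treated Gaussian XOR data. Guionnet & Piccolo (2025) found the bulk law of the CK for heavy-tailed *weights*.

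The closest work is Li, Han & Yang (2025). Starting from the spectral equivalents of Gu et al. (2022), they located the isolated eigenvalues of the CK and NTK for centered Gaussian mixtures and computed the eigenprojections. They left heavy-tailed inputs as an open problem.

In this paper, we first extend their theorems to all entry laws with a finite fourth moment and to nonzero means (Theorems 3.1 and 3.4). We next find the tail condition at which a finite-rank description breaks down (Theorem 3.3). For the largest eigenvalue of a sample covariance matrix, this condition is due to Silverstein (1989). Finally, we determine the informative eigenspaces when the fourth moment is infinite (Theorem 3.5). To our knowledge, this last regime has not been treated for either kernel.

We use the entrywise expansion of El Karoui (2010), the determinant method of Benaych-Georges & Nadakuditi (2011), and the universality theorem of Brailovskaya & van Handel (2024). As in Noiry (2021), we view an outlier as an atom of the spectral measure in the signal direction. The new difficulty is that the fluctuating norms $\|x_i\|$ contribute a term of diverging size to the kernel. We remove its effect by a small correction of the approximate resolvent vectors, together with a positivity argument.

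**Notations**: $\|\cdot\|$ is the Euclidean or spectral norm, and $o(1)$ refers to this norm. The Frobenius norm is $\|\cdot\|_F$, the Hadamard product is $\circ$, and $\preceq$ is the semidefinite order. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-D})$ for every $D$. We write $Z\prec b$ if $|Z|\le n^\theta b$ w.o.p. for every $\theta>0$, uniformly in suppressed indices. Constants $c,C>0$ may vary between lines, and $\xi\sim\mathcal N(0,1)$.

## 2. Preliminaries

Let $X=[x_1,\dots,x_n]\in\mathbb R^{p\times n}$ have independent columns from $K$ classes of sizes $n_1,\dots,n_K$. A sample of class $a$ is
$$x_i=p^{-1/2}(\mu_a+C_a^{1/2}y_i).$$
The entries of $y_i$ are independent copies of a variable $y^{(a)}$ with mean zero and variance one, whose law does not depend on $n$. Put $q_i=\|x_i\|^2$ and
$$\bar F(x)=\max_a\mathbb P(|y^{(a)}|>x).$$
When a sample index replaces a class index, as in $C_i$, it denotes the class of that sample.

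The infinite-width kernels start from $\mathbf K_{\mathrm{CK},0}=\mathbf K_{\mathrm{NTK},0}=X^\top X$ and satisfy
$$[\mathbf K_{\mathrm{CK},\ell}]_{ij}=\mathbb E\,\sigma_\ell(u_i)\sigma_\ell(u_j),\qquad [\mathbf K_{\mathrm{NTK},\ell}]_{ij}=[\mathbf K_{\mathrm{CK},\ell}]_{ij}+[\mathbf K_{\mathrm{NTK},\ell-1}]_{ij}\,\mathbb E\,\sigma'_\ell(u_i)\sigma'_\ell(u_j),$$
where $u\sim\mathcal N(0,\mathbf K_{\mathrm{CK},\ell-1})$. Fix a layer $\ell$, and let $\mathbf K$ denote either kernel. Then $\mathbf K_{ij}=\kappa(q_i,q_j,x_i^\top x_j)$ for a deterministic function $\kappa$.

**Assumption 2.1.** The ratios $n_a/p$ converge in $(0,\infty)$, and $\|C_a\|+\|\mu_a\|=O(1)$. For some $\tau_0>0$, we have $\operatorname{tr}C_a/p=\tau_0^2+t_a/\sqrt p$ with $t_a=O(1)$.

**Assumption 2.2.** Each $\sigma_j$ is locally Lipschitz, with $|\sigma_j(x)|+|\sigma_j'(x)|\le Ce^{C|x|}$. Moreover, $\tau_j^2:=\mathbb E\sigma_j^2(\tau_{j-1}\xi)>0$, $\mathbb E\sigma_j(\tau_{j-1}\xi)=0$ and $\mathbb E\sigma_j'(\tau_{j-1}\xi)\ne0$.

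The proofs use only uniform bounds, so $\tau_0$ and the centering constants of the $\sigma_j$ may also be convergent sequences. With derivatives taken at $(q,q',s)=(\tau_0^2,\tau_0^2,0)$, define
$$\alpha_1=\partial_s\kappa>0,\quad \alpha_2=\partial_q\partial_{q'}\kappa,\quad \alpha_3=\tfrac12\partial_s^2\kappa,\quad \alpha_0=\kappa(\tau_0^2,\tau_0^2,\tau_0^2)-\alpha_1\tau_0^2 .$$
For $m=1,2,3$, these are the coefficients $\alpha_{\ell,m}$ (CK) and $\beta_{\ell,m}$ (NTK) used by Li et al. We work with the rescaled kernel
$$\mathbf N=(\mathbf K-\alpha_0I_n)/\alpha_1 .$$
Let $J\in\mathbb R^{n\times K}$ be the matrix of class indicators. Put $U=[\mu_1,\dots,\mu_K]$, $t=(t_a)$ and $T=(\operatorname{tr}C_aC_b/p)_{a,b}$.

**Lemma 2.3** (Benaych-Georges & Couillet, 2016). *For $\Im z>0$ there is a unique $(g_a(z))_{a\le K}$ with $\Im g_a\ge0$, $\Im(zg_a)\ge0$ and $|g_a|\le1/\Im z$ such that*
$$g_a=-\frac1{z(1+\operatorname{tr}C_aQ/p)},\qquad Q=-\frac1z(I_p+\Sigma)^{-1},\qquad \Sigma=\sum_a\frac{n_a}pg_aC_a .$$
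*One has $\|Q\|\le1/\Im z$. The $g_a$ are Stieltjes transforms of probability measures with uniformly bounded supports. Let $\mathcal S_n$ be the union of these supports and $\{0\}$.*

*If $Z$ has independent $\mathcal N(0,C_i/p)$ columns, then $p^{-1}\operatorname{tr}D[(ZZ^\top-z)^{-1}-Q]\to0$ in probability for bounded deterministic $D$. Also, $\max_{\lambda\in\operatorname{Spec}(Z^\top Z)}\operatorname{dist}(\lambda,\mathcal S_n)\to0$ a.s.*

Put $\Gamma(z)=\operatorname{diag}(n_ag_a/p)$. When the moments $m_{k,a}=\mathbb E(y^{(a)})^k$ exist for $k\le4$, let $d_a\in\mathbb R^p$ be the diagonal of $C_a/\sqrt p$ and set
$$e(z)=\sum_a\Gamma_{aa}m_{3,a}C_a^{1/2}d_a,\qquad \omega(z)=\sum_a\Gamma_{aa}\big[2T_{aa}+(m_{4,a}-3)\|d_a\|^2\big]+z\,e^\top Qe .$$

**Assumption 2.4.** The quantities $t$, $T$ and $U^\top U$ converge. For $\Im z>0$, so do $g_a$, $U^\top QU$ and, when defined, $U^\top Qe$ and $\omega$. The sets $\mathcal S_n$ converge in Hausdorff distance to a compact set $\mathcal S$.

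By compactness, every sequence of models has a subsequence satisfying Assumption 2.4. In the theorems, these symbols denote their limits, continued analytically to $\mathbb C\setminus\mathcal S$.

## 3. Main results: eigen analysis under heavy tails

Assumptions 2.1, 2.2 and 2.4 are in force throughout. For almost sure statements, the entries of each class are taken from a corner of one infinite i.i.d. array. Without this convention the statements hold in probability. It is not needed when all moments are finite.

### 3.1. Isolated eigenvalues

When the fourth moments are finite, define the $(2K+1)\times(2K+1)$ matrices
$$A=\begin{bmatrix}\frac{\alpha_3}{\alpha_1}T+\frac{\alpha_2}{\alpha_1}tt^\top+U^\top U&I_K&\frac{\alpha_2}{\alpha_1}t\\ I_K&0&0\\ \frac{\alpha_2}{\alpha_1}t^\top&0&\frac{\alpha_2}{\alpha_1}\end{bmatrix},\qquad M(z)=\begin{bmatrix}\Gamma&0&0\\0&U^\top(I+zQ)U&-zU^\top Qe\\0&-ze^\top QU&\omega\end{bmatrix},$$
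and $H(z)=I+AM(z)$.

**Theorem 3.1** (Isolated eigenvalues). *Suppose every $m_{4,a}$ is finite. The zeros $\rho$ of $\det H$ outside $\mathcal S$ are real and isolated. Let $\mathcal I\subset\mathbb R\setminus\mathcal S$ be a closed interval, possibly unbounded, whose endpoints are not zeros. Almost surely, for large $n$, the number of eigenvalues of $\mathbf N$ in $\mathcal I$ is*
$$\sum_{\rho\in\mathcal I}k_\rho,\qquad k_\rho=\dim\ker H(\rho).$$

Thus exactly $k_\rho$ eigenvalues of $\mathbf K$ converge to $\alpha_1\rho+\alpha_0$, and there are no other outliers.

*Remark 3.2.* Let $U=0$ and $h=1+\alpha_2\omega/\alpha_1\ne0$. Then
$$\det H=h\det\Big(I_K+\frac{\alpha_3}{\alpha_1}T\Gamma+\frac{\alpha_2}{\alpha_1h}tt^\top\Gamma\Big).\tag{1}$$
For Gaussian entries, $\omega=2\sum_a\Gamma_{aa}T_{aa}$, and (1) gives Theorems 3.1 and 3.2 of Li et al. with two corrections. Their $h$ omits the factor $2$ in $\operatorname{Var}\|x_i\|^2=2\operatorname{tr}C_a^2/p^2$, and its NTK version has $\beta_{\ell,3}$ in place of $\beta_{\ell,2}$.

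The next theorem shows how far isolation extends.

**Theorem 3.3** (Sharp tail condition).

*(a) If $x^4\bar F(x)\to0$, then each closed interval disjoint from $\mathcal S$ contains at most $2K+1$ eigenvalues of $\mathbf N$, with probability tending to one.*

*(b) Suppose $C_a\succeq cI$ for all $a$, and each $\sigma_j'$ has finite limits at $\pm\infty$ with nonzero sum, as for the centered ReLU. If $x^4\bar F(x)\not\to0$, then for every $k$ and $\Lambda$,*
$$\limsup_n\mathbb P(\mathbf K\text{ has at least }k\text{ eigenvalues above }\Lambda)>0 .$$
*If $x^4\bar F(x)\to\infty$, this probability tends to one.*

### 3.2. Behaviors of the eigenvectors

Let $\Pi_{\mathcal I}$ be the spectral projection of $\mathbf N$ on $\mathcal I$. Following Li et al., its range is called *informative* if $p^{-1}J^\top\Pi_{\mathcal I}J$ has a nonzero limit.

**Theorem 3.4** (Finite fourth moment). *In Theorem 3.1, suppose $\mathcal I$ contains exactly one zero $\rho$. Let the columns of $W$ be a real basis of $\ker H(\rho)$, and let $W_0$ be its first $K$ rows. Put $D_g=\operatorname{diag}(g_a(\rho))$. For deterministic unit vectors $u,v$,*
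$$u^\top\Pi_{\mathcal I}v-\frac1p\,u^\top JD_gW_0\big(W^\top M'(\rho)W\big)^{-1}W_0^\top D_gJ^\top v\to0\quad a.s.$$

By Theorem 3.3, a tail index below four can produce arbitrarily many outliers. Our main theorem shows that the class information outside the bulk still concentrates at isolated deterministic points. Define
$$H_\infty(z)=I_K+\Big[\frac{\alpha_3}{\alpha_1}T-zU^\top Q(z)U\Big]\Gamma(z),\qquad \Phi(z)=\Gamma(z)H_\infty(z)^{-1}.$$

**Theorem 3.5** (Infinite fourth moment). *Suppose the activations are Lipschitz and at least one class has an infinite fourth moment. Assume either*

*(i) $\max_a\mathbb E|y^{(a)}|^\gamma<\infty$ for some $\gamma>3$, or*

*(ii) $\bar F(x)=x^{-\nu+o(1)}$ as $x\to\infty$, for some $\nu\in(2,4)$.*

*Then $p^{-1}J^\top(\mathbf N-z)^{-1}J\to\Phi(z)$ in probability for $\Im z>0$. If $\mathcal I\subset\mathbb R\setminus\mathcal S$ is a closed interval, possibly unbounded, whose endpoints are not zeros of $\det H_\infty$, then*
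$$\frac1pJ^\top\Pi_{\mathcal I}J\ \to\ -\sum_{\rho\in\mathcal I:\ \det H_\infty(\rho)=0}\operatorname{Res}_{z=\rho}\Phi(z)\quad\text{in probability}.$$
*Each matrix $-\operatorname{Res}_{z=\rho}\Phi$ is positive semidefinite of rank $\dim\ker H_\infty(\rho)$. Hence the eigenspace is informative if and only if $\mathcal I$ contains a zero of $\det H_\infty$.*

*Remark 3.6.* The limit involves neither $t$, nor $\alpha_2$, nor the entry laws. A single heavy-tailed class therefore removes the trace signal of every class. Formally, this is (1) with $h=\infty$. The theorem concerns spectral windows and does not assert that one eigenvector carries the information.

### 3.3. Two examples

Take $\tau_0=1$, $U=0$, a common entry law, and $n/p\to c$. In both examples the bulk is Marchenko–Pastur, and $\zeta=\operatorname{tr}\Gamma$ solves $z=-c/\zeta+1/(1+\zeta)$. To the right of the bulk, $\zeta$ increases from $-\sqrt c/(1+\sqrt c)$ to $0$.

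**Classes that differ in scale.** Let $C_a=(1+t_a/\sqrt p)I$, the type of model simulated by Li et al. Assume $\sum_an_at_a=0$ and $s^2=\lim\sum_an_at_a^2/n>0$. Then
$$\det H=\Big(1+\frac{\alpha_3}{\alpha_1}\zeta\Big)\Big(1+\frac{\alpha_2}{\alpha_1}\Big[(s^2+m_4-1)\zeta-\frac{m_3^2\zeta^2}{1+\zeta}\Big]\Big).$$
An outlier correlated with $Jt$ lies to the right of the bulk exactly when
$$\alpha_2\big[(s^2+m_4-1)\sqrt c+m_3^2c\big]>\alpha_1(1+\sqrt c).$$
Under Theorem 3.5, in contrast, the only possible atom outside $\mathcal S$ lies along the all-ones vector. No eigenspace away from the bulk then correlates with a class contrast, however large $s$ is.

**Classes that differ in shape.** Take two equal classes with $C_{1,2}=I\pm\vartheta D$, where $0<\vartheta\le1$ and $D$ is a traceless diagonal sign matrix. Suppose $b=\alpha_3\vartheta^2/\alpha_1>1+c^{-1/2}$. On a small window around $\rho=cb+b/(b-1)$, the squared projection of the normalized $\pm1$ label vector tends to
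$$1-\frac1{c(b-1)^2}.$$
The limit is the same for Gaussian entries and for Student entries with any number of degrees of freedom above two.

## 4. Theoretical insights for machine learning applications

Under NTK gradient flow from zero output, a label vector $v\in\operatorname{Span}(J)$ has residual $e^{-s\mathbf K}v$ at time $s$. The normalized loss is an integral against the spectral measure of $v$. Theorem 3.5 therefore determines the limiting loss at each fixed time, even when $\|\mathbf K\|\to\infty$.

Differences in means and covariance shapes affect this curve for every tail index above two. Trace differences of order $\sqrt p$ stop affecting it once the fourth moment is infinite. The eigenspaces of diverging eigenvalues are non-informative, so in this regime the class signal should be sought near the zeros of $\det H_\infty$.

## 5. Conclusion

We have described the informative eigenspaces of the CK and NTK for all tail indices above two. The outlier equation changes when the fourth moment diverges, and isolation can fail once $x^4\bar F(x)$ does not vanish. We have not determined when an informative window contains a single informative eigenvector. Also open are irregular tails that satisfy neither (i) nor (ii), and elliptical mixtures.

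## A. Appendix

Fix $\gamma\in(2,4]$ with $\max_a\mathbb E|y^{(a)}|^\gamma<\infty$, and $\delta\in(0,1/20)$ with $(\frac12-\delta)\gamma>1$. Put $\varepsilon=p^{-\delta}$ and $R=\varepsilon\sqrt p$. Then $R^\gamma\ge p$ and $p\bar F(R)\le p^{-c}$ for large $p$. Call an entry *large* if its modulus exceeds $R$.

Let $\hat y^{(a)}$ have the law of $y^{(a)}$ conditioned on not being large. Its mean is $O(R^{1-\gamma})=o(p^{-1/2})$, and its variance is $\varsigma_a^2=1+O(R^{2-\gamma})=1+O(\varepsilon^2)$. Let $\mathring y^{(a)}$ be its standardization.

Let $\hat X$ be the data matrix built from the entries $\hat y$, and let $\mathring X$ have columns $\mathring x_i=p^{-1/2}C_i^{1/2}\mathring y_i$. Thus $\hat x_i=\varsigma_i\mathring x_i+\hat\mu_i/\sqrt p$, with $\hat\mu_a=\mu_a+o(1)$. Set
$$S=\mathring X^\top\mathring X,\quad G=(S-z)^{-1},\quad \psi_i=\|\mathring x_i\|^2-\operatorname{tr}C_i/p,\quad r_i=\|\hat x_i\|^2-\tau_0^2 .$$
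Then
$$r_i=\varsigma_i^2\psi_i+2\varsigma_ip^{-1/2}\hat\mu_i^\top\mathring x_i+\mathbb Er_i,\qquad \mathbb Er_i=t_i/\sqrt p+O(R^{2-\gamma}).\tag{2}$$

We use two couplings of $X$ and $\hat X$.

- *Entrywise:* each large entry is replaced by an independent copy of $\hat y^{(a)}$. Then $\hat X$ is independent of the positions of the large entries.
- *Samplewise:* let $B$ be the set of samples containing a large entry, and redraw each of them entirely from the conditioned law. Then $\hat X$ is independent of $(B,(x_i)_{i\in B})$.

Put $X^\flat=\mathring X+UJ^\top/\sqrt p$ and
$$\mathbf L=X^{\flat\top}X^\flat+\frac{\alpha_3}{\alpha_1p}JTJ^\top=S+V_\infty A_\infty V_\infty^\top,$$
$$V_\infty=[J/\sqrt p,\ \mathring X^\top U],\qquad A_\infty=\begin{bmatrix}\frac{\alpha_3}{\alpha_1}T+U^\top U&I\\I&0\end{bmatrix}.$$
The *radial part* of the kernel is $\mathbf K^0=(\kappa(q_i,q_j,0))_{i,j\le n}$. The following five lemmas are proved in Section A.4.

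**Lemma A.1.** *There are $\eta,C>0$ with the following properties.*

*(a) $\kappa$ is holomorphic near $(\tau_0^2,\tau_0^2,0)$, and $\kappa(q,q,q)$ is continuous near $\tau_0^2$. Moreover,*
$$\kappa(\tau_0^2+x,\tau_0^2+x',0)=\sum_{m,m'\ge1}c_{mm'}x^mx'^{m'},\qquad |c_{mm'}|\le C\eta^{-m-m'},\quad c_{11}=\alpha_2.\tag{3}$$

*(b) For nonzero samples, $0\preceq\mathbf K^0\preceq\mathbf K$ and $\mathbf K\succeq D_\chi X^\top XD_\chi$. Here $D_\chi=\operatorname{diag}\chi(q_i)$, where*
$$\chi(q)=\prod_{j\le\ell}\mathbb E\sigma_j'\big(\sqrt{v_{j-1}(q)}\,\xi\big),\qquad v_0(q)=q,\qquad v_j(q)=\mathbb E\sigma_j^2\big(\sqrt{v_{j-1}(q)}\,\xi\big).$$

*(c) For Lipschitz activations and every $q\ge\tau_0^2/2$, the map $(x,\varrho)\mapsto\kappa(q,\tau_0^2+x,\sqrt q\varrho)$ is holomorphic on $|x|,|\varrho|\le\eta$ and bounded there by $C\sqrt q$.*

**Lemma A.2.** *(a) For deterministic complex $D,\beta$ of norm at most one, and integers $m\ge1$,*
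$$\mathring x_i^\top D\mathring x_i-\operatorname{tr}C_iD/p\prec\varepsilon^2,\qquad \mathbb E|\beta^\top\mathring x_i|^{2m}\le C_m\varepsilon^{2m-2}/p,\qquad \mathbb E|\sqrt p\,\beta^\top\mathring x_i|^\gamma\le C.$$
*In particular, $\beta^\top\mathring x_i\prec\varepsilon$ and $\|r\|_\infty\prec\varepsilon^2$.*

*(b) $\|\mathring X\|\le C$ w.o.p., so $\hat X=X^\flat+o(1)$ a.s. Also, $\max_{\lambda\in\operatorname{Spec}S}\operatorname{dist}(\lambda,\mathcal S)\to0$ a.s.*

*(c) The off-diagonal part $O$ of $S$ satisfies $O\circ O=JTJ^\top/p+o(1)$ a.s.*

**Lemma A.3.** *If $X'=X^\flat+o(1)$ almost surely, or in probability, then $\mathbf N(X')=\mathbf L+\mathbf K^0(X')/\alpha_1+o(1)$ in the same sense.*

Call a real vector $u$ *admissible* if each $u_i$ is a function of $\mathring x_i$ with $|u_i|\le n^C$, $u_i\prec\varepsilon$ and $\mathbb Eu_i^2\le C/p$. The columns of $V_\infty$ are admissible. So is $\psi$ when $\gamma=4$.

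**Lemma A.4.** *Fix $z$ with $\Im z>0$. Let $v$ be admissible, and let $u$ be admissible or a deterministic unit vector. Put $e_u=\sum_ig_i\mathbb E[u_i\mathring x_i]$. Almost surely, $\|v\|^2-\mathbb E\|v\|^2\to0$ and*
$$u^\top Gv-\sum_ig_i\mathbb E[u_iv_i]-z\,e_u^\top Qe_v\to0 .$$
*If $v$ is a column of $V_\infty$, then also $\mathbb E|\sqrt p\,(Gv)_i|^\gamma\le C$.*

**Lemma A.5.** *Let $V$ have a fixed number of admissible columns, with $V^\top GV\to M(z)$ a.s. for $\Im z>0$. Let $A$ be real symmetric and $H=I+AM$. Then the conclusions of Theorem 3.1 hold for any symmetric matrix equal a.s. to $S+VAV^\top+o(1)$. Its projection at a zero $\rho$ is*
$$G(\rho)V\,W(W^\top M'(\rho)W)^{-1}W^\top\,V^\top G(\rho)+o(1)\quad a.s.,$$
*where the columns of $W$ are a real basis of $\ker H(\rho)$.*

### A.1. Proof of Theorem 3.1 and Theorem 3.4

**Step 1: truncation.** This step assumes only $\bar F(x)\le Cx^{-4}$, which gives $\mathbb E\mathring y^4=O(\log p)$. Use the entrywise coupling.

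Some row or column contains three large entries with probability $O(p^4R^{-12})=O(p^{-2+12\delta})$. By independence and Markov's inequality for the fourth moment, some large position $(l,i)$ has $|(C_i^{1/2}\hat x_i)_l|>\varepsilon$ with probability
$$O(p^2R^{-4}\cdot p^{-2}\varepsilon^{-4}\log p)=O(p^{-2+8\delta}\log p).$$
Both bounds are summable.

Let $\Delta_i=p^{-1}\sum_ly_{li}^2\mathbf 1_{\{|y_{li}|>R\}}$. At a large position, $|y_{li}-\hat y_{li}|\le2|y_{li}|$ and $\varepsilon\le|y_{li}|/\sqrt p$. The Schur test and expansion of $\|x_i\|^2$ therefore give, a.s. for large $n$,
$$\|X-\hat X\|\le C\max_i\Delta_i^{1/2},\qquad |q_i-\tau_0^2-r_i|\le C\Delta_i .\tag{4}$$

**Step 2: a finite-rank model.** Now take $\gamma=4$. We have
$$\sum_i\Delta_i^2\le2p^{-2}\sum_{l,i}y_{li}^4\mathbf 1_{\{|y_{li}|>R\}}\to0\quad a.s.$$
Indeed, apply the strong law on square corners with $R$ replaced by a constant, and then let the constant grow. If all moments are finite, Borel–Cantelli shows directly that eventually no entry is large.

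By (2) and (4), $X=X^\flat+o(1)$ and $(q_i-\tau_0^2)_i=\psi+Jt/\sqrt p+o(1)$. This vector has bounded norm and vanishing sup norm. Hence only the term $m=m'=1$ of (3) contributes to $\mathbf K^0$. Lemma A.3 gives
$$\mathbf N=S+VAV^\top+o(1),\qquad V=[J/\sqrt p,\ \mathring X^\top U,\ \psi].$$

**Step 3: the resolvent forms.** Direct expansion gives
$$\mathbb E\psi_i^2=p^{-1}\big[2T_{ii}+(\mathbb E\mathring y^4-3)\|d_i\|^2\big],\qquad \mathbb E[\psi_i\mathring x_i]=p^{-1}(\mathbb E\mathring y^3)\,C_i^{1/2}d_i .$$
Thus $e_\psi=e+o(1)$. Also, $e_u=\Sigma\mu$ for $u=\mathring X^\top\mu$, and $e_u=0$ for deterministic $u$. Note that $\Sigma+z\Sigma Q\Sigma=I+zQ$ and $I+z\Sigma Q=-zQ$. Lemma A.4 now yields $V^\top GV\to M(z)$, and Lemma A.5 proves Theorem 3.1.

For a deterministic unit vector $u$, Lemma A.4 also gives
$$u^\top GV=[\,p^{-1/2}u^\top J\operatorname{diag}(g_a),\ 0,\ 0\,]+o(1).$$
Vitali's theorem extends this to $z=\rho$. Lemma A.5 then proves Theorem 3.4. ∎

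### A.2. Proof of Theorem 3.3

**(a)** Take $\gamma=3$. With probability tending to one, no entry exceeds $\sqrt p$. Moreover,
$$p^{-2}\,\mathbb E\big[y^8\mathbf 1_{\{|y|\le\sqrt p\}}\big]\le p^{-2}\int_0^{\sqrt p}8x^7\bar F(x)\,dx\to0.$$
Hence $\sum_i\Delta_i^4\to0$ in probability. Since $\mathbb E\|r\|^2=O(\log p)$, we also have $\sum_ir_i^4\le\|r\|_\infty^2\|r\|^2\to0$. By (4), $X=X^\flat+o(1)$, and $\tilde r=(q_i-\tau_0^2)_i$ satisfies $\sum_i\tilde r_i^4\to0$.

The terms of (3) with $m,m'\ge2$ are therefore negligible, so $\mathbf K^0=\tilde rf^\top+f\tilde r^\top+o(1)$ for some vector $f$. The matrix $\tilde rf^\top+f\tilde r^\top$ has at most one positive eigenvalue, and $\mathbf K^0\succeq0$. Thus $\mathbf K^0$ is within $o(1)$ of a matrix of rank at most one. By Lemma A.3, $\mathbf N-S$ is within $o(1)$ of a matrix of rank at most $2K+1$. Interlacing and Lemma A.2(b) give (a).

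**(b)** Fix a large $D$. Choose $x_m\to\infty$ with $x_m^4\bar F(x_m)\ge c$, and then $n$ with $x_m/2\le D\sqrt p\le x_m$. Along this subsequence, some class has $p^2\mathbb P(|y^{(a)}|>D\sqrt p)\ge c_D>0$.

Divide the rows and columns of its entry matrix into $k$ nearly equal groups. With probability bounded below, every diagonal block contains an entry exceeding $D\sqrt p$ in modulus. Select the first such entry in each block. The off-diagonal entries of the resulting $k\times k$ submatrix are independent of the selection. Its least singular value is therefore at least $D\sqrt p-O_{\mathbb P}(1)$.

Since $C_a\succeq cI$, the selected samples have Gram matrix $\succeq cD^2I/2$, outside an event of vanishing probability. In particular, their $q_i$ are at least $cD^2/2$.

Under the hypothesis on $\sigma_j'$, each $v_j(q)\to\infty$ and $\chi(q)$ has a nonzero limit as $q\to\infty$. By Lemma A.1(b), the corresponding principal submatrix of $\mathbf K$ exceeds $\Lambda I$ when $D$ is large. Interlacing gives the first claim. If $x^4\bar F(x)\to\infty$, the selection succeeds with probability tending to one along the full sequence. ∎

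### A.3. Proof of Theorem 3.5

Use the samplewise coupling, and fix $z$ with $\Im z>0$. All limits are in probability. Call a vector *good* if it is $(\hat X,B)$-measurable, vanishes on $B$, and has norm $O_{\mathbb P}(1)$. We divide the proof into three steps.

**Step 1: if $w$ is good, then the restriction of $(\mathbf K-\mathbf K^0)w$ to $B$ tends to zero.**

We first show that $\min_iq_i\ge\tau_0^2/2$ with probability tending to one. Since $n(p\bar F(R))^m\to0$ for some fixed $m$, we may assume that each sample has fewer than $m$ large entries. Let $P_i$ project onto the orthogonal complement of the corresponding columns of $C_i^{1/2}$. The entrywise replacement $x_i'$ of $x_i$ is independent of $P_i$, and $P_ix_i=P_ix_i'$. By Lemma A.2(a), $q_i\ge\|P_ix_i'\|^2=\tau_0^2+o(1)$ uniformly in $i$.

By independence, $x_i^\top\hat x_j/\sqrt{q_i}\prec\varepsilon$ for $i\in B$. For $i\in B$ and $j\notin B$, Lemma A.1(c) and Cauchy's estimates give
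$$(\mathbf K-\mathbf K^0)_{ij}=\sum_{m\ge0}b_m(q_i)\,r_j^m\,x_i^\top\hat x_j+O\Big(\frac{(x_i^\top\hat x_j)^2}{\|x_i\|}\Big),\qquad |b_m|\le C\eta^{-m}.$$
Put $\beta_m=\hat X\operatorname{diag}(r)^mw$ and $Y=\hat X\operatorname{diag}(|w_j|)\hat X^\top$. Since $x^\top Yx/\|x\|\le\|Yx\|$,
$$|((\mathbf K-\mathbf K^0)w)_i|\le C\sum_{m\ge0}\eta^{-m}|\beta_m^\top x_i|+C\|Yx_i\|.$$

Let $\Xi=\sum_{i\in B}\|\mathbb E[x_ix_i^\top\mid i\in B]\|$. Rosenthal's inequality gives $\mathbb E|\sqrt p\,\beta^\top x_i|^\gamma\le C$ for unit $\beta$. By Hölder's inequality, $\mathbb E\,\Xi\le C(p\bar F(R))^{1-2/\gamma}\to0$. Given $(\hat X,B)$, the $\ell^2(B)$ norm of the right side above has $L^2$ norm at most
$$C\,\Xi^{1/2}\Big(\sum_m\eta^{-m}\|\beta_m\|+\|Y\|_F\Big).$$
This tends to zero, because $\|\beta_m\|\le\|\hat X\|\|r\|_\infty^m\|w\|$ and $\|Y\|_F\le\|\hat X\|^2\|w\|$.

**Step 2: for each column $v$ of $V_\infty$ there is a good $\tilde w$ with**
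$$\tilde w-Gv\to0,\qquad \tilde w^*\mathbf K^0\tilde w\to0.\tag{5}$$

Let $w$ be $Gv$ with a coordinate set to zero whenever it lies in $B$ or has modulus above $p^{-1/2}\log p$. By Lemma A.4,
$$\mathbb E\|w-Gv\|^2\le C(\log p)^{2-\gamma}+Cp\bar F(R)\to0 .$$
By (3), it suffices to find a good $\tilde w=w+o(1)$ such that
$$\sum_{m\ge1}\eta^{-m}\Big|\sum_jr_j^m\tilde w_j\Big|\to0.\tag{6}$$

*Case (i).* Take $\gamma\in(3,4)$, and $\delta$ so small that $R^{2-\gamma}\le p^{-1/2}$. Put $\bar m_4=\max_a\mathbb E(\mathring y^{(a)})^4$. Then $\bar m_4\to\infty$ and $\bar m_4\le Cp^{(4-\gamma)/2}$. Note that $\mathbb E\psi_i^2\ge(\mathbb E\mathring y^4-1)(\operatorname{tr}C_i/p)^2/p$. With (2), this gives
$$\mathbb Er_i=O(p^{-1/2}),\qquad \mathbb Er_i^2\le C\bar m_4/p,\qquad \mathbb E\|r\|^2\to\infty,\qquad \|w\|_\infty\|r\|^2\to0 .$$

For $b>0$, define
$$u_i=b\,r_i\min\{1,(2-|r_i|/b)_+\}.$$
The quantity $\mathbb E\|u\|^2$ is continuous and nondecreasing in $b$. It vanishes as $b\downarrow0$, and it diverges with $n$ for each fixed $b$. We can therefore choose a deterministic $b\to0$ with $\mathbb E\|u\|^2=1$. Then $\mathbb Eu_i^2\le1/\min_an_a$, so $u$ is admissible. Moreover,
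$$|u_i-br_i|\le r_i^2,\qquad u_i^2\le br_iu_i,\qquad |u_i|r_i^2\le2br_iu_i.\tag{7}$$

We claim that $u^\top Gv\to0$. First, (7) gives $\mathbb Eu_i=o(p^{-1/2})$. Next let $\phi=\sqrt p\,\beta^\top\mathring x_i$ with $\|\beta\|=1$. Then
$$|\mathbb Eu_i\phi|\le b|\mathbb Er_i\phi|+\mathbb Er_i^2|\phi|.$$
Here $\mathbb Er_i\phi=O(p^{-1/2})$, because third moments are bounded. For the other term, write $r_i=\varsigma_i^2\psi^{\rm d}+\psi'$, where $\psi^{\rm d}=p^{-1}\sum_l(C_i)_{ll}(\mathring y_{li}^2-1)$. Lemma A.7(b), applied twice to the off-diagonal quadratic form, gives $\|\psi'\|_{L^3}=O(p^{-1/2})$. Hence $\mathbb E\psi'^2|\phi|=O(1/p)$. Expanding the sums of independent centered terms gives
$$\mathbb E(\psi^{\rm d})^2(1+\phi^2)\le C\big(\bar m_4/p+\mathbb E\mathring y^6/p^2\big)\le C\bar m_4/p=o(p^{-1/2}).$$
Thus $\|\mathbb Eu_i\mathring x_i\|=o(1/p)$, and Lemma A.4 proves the claim.

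By (7), $b\,r^\top w=u^\top w+O(\|w\|_\infty\|r\|^2)\to0$. Let $u'$ be $u$ with its coordinates in $B$ set to zero. Then $b\,r^\top u'\ge\|u'\|^2\to1$, so $\lambda:=r^\top w/r^\top u'\to0$. The vector $\tilde w=w-\lambda u'$ satisfies $r^\top\tilde w=0$. By (7) again,
$$\sum_j|\tilde w_j|r_j^2\le\|w\|_\infty\|r\|^2+2b|r^\top w|\to0 .$$
Since $\|r\|_\infty\to0$, this proves (6).

*Case (ii).* We cancel many moments in (6), using samples of atypical norm. The key inequality is
$$\frac2\nu+\frac\nu4-\frac32=\frac{(\nu-2)(\nu-4)}{4\nu}<0 .$$
Choose, in order, $\gamma<\nu$ close to $\nu$, a small $\delta$, an integer $m_0>1/(4\delta)$, and a small $\theta>0$, so that
$$2\delta+4m_0\theta<1-\frac2\gamma,\qquad \frac2\gamma+\frac\nu4-\frac32+2\delta+(4m_0^3+1)\theta<0.\tag{8}$$

Apply Lemma A.7(c) with exponent $\gamma/2$ to the diagonal part of $q_i$, and bound the remaining terms in $L^2$. This gives $\mathbb E|q_i-\tau_0^2|\le Cp^{2/\gamma-1}$. Put $s_j=r_j/\varepsilon^2\prec1$. For $1\le m\le m_0$,
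$$\pi_m:=\sum_js_j^mw_j=O_{\mathbb P}\big(p^{-1/2+2/\gamma+2\delta+\theta}\big).\tag{9}$$

For $1\le k\le m_0$, let $I_k=[p^{-4k\theta},p^{-(4k-3)\theta}]$. We claim that, with probability tending to one, each $I_k$ contains $s_j$ for at least $n_0=\lfloor cp^{2-\nu/2}\rfloor$ indices $j\notin B$.

To prove this, set $x_-^2=R^2p^{-(4k-1)\theta}$ and $x_+^2=R^2p^{-(4k-2)\theta}$. Some class $a$ satisfies
$$\mathbb P(x_-<|y^{(a)}|\le x_+)\ge\bar F(x_-)-\bar F(x_+)=x_-^{-\nu+o(1)}\ge p^{-\nu/2}.$$
At least $cp$ coordinates $l$ have $(C_a)_{ll}\ge\tau_0^2/2$. Fix such an $l$ and a sample $j$ of class $a$. Condition on $y_{lj}$, with $x_-<|y_{lj}|\le x_+$. The remainder $q_j-\tau_0^2-(C_a)_{ll}y_{lj}^2/p$ still has $L^1$ norm $O(p^{2/\gamma-1})$, since the cross terms have $L^2$ norm $O(p^{-1/2})$.

By (8) and Markov's inequality, with conditional probability $1-o(1)$ this remainder has modulus at most $\varepsilon^2p^{-4m_0\theta}$, and all other entries have modulus at most $x_-$. In that event $j\notin B$ and $s_j\in I_k$. These events are disjoint for different $l$. Each sample of class $a$ therefore succeeds with probability at least $cp^{1-\nu/2}$, and binomial concentration proves the claim.

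Form $n_0$ disjoint groups, each containing one index from every $I_k$. Within a group, the $s_j$ lie in $(0,1]$ and are separated from each other and from zero by at least $p^{-4m_0\theta}/2$. The Vandermonde determinant shows that the square matrix $(s_j^m)_{m\le m_0,\,j}$ has an inverse of norm at most $Cp^{4m_0^3\theta}$.

On each group, solve $\sum_js_j^mf_j=\pi_m/n_0$ for $1\le m\le m_0$, and set $f=0$ elsewhere. By (8) and (9),
$$\|f\|\le Cp^{4m_0^3\theta}n_0^{-1/2}\max_m|\pi_m|\to0 .$$
For $\tilde w=w-f$, the first $m_0$ terms of (6) vanish. The others sum to $O(\sqrt n\,\|\tilde w\|\,\|r\|_\infty^{m_0+1})\to0$. This proves (6).

**Step 3: conclusion.** Let $v$ be a column of $J/\sqrt p$, and put $w=(\mathbf L-z)^{-1}v$. The identity $w=Gv-GV_\infty A_\infty V_\infty^\top w$ expresses $w$ as a combination of the columns of $GV_\infty$ with $O_{\mathbb P}(1)$ coefficients. By (5) and $\mathbf K^0\succeq0$, there is a good $\tilde w=w+o(1)$ with $\tilde w^*\mathbf K^0\tilde w\to0$.

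Apply Lemma A.3 with $X'=\hat X$ to the rows outside $B$, and Step 1 to the rows in $B$. Since the restriction of $v$ to $B$ tends to zero,
$$(\mathbf N-z)\tilde w=v+\mathbf K^0\tilde w/\alpha_1+o(1).$$
The vector $\mathbf K^0\tilde w$ need not be small. However, $\mathbf K^0\preceq\mathbf K=\alpha_1\mathbf N+\alpha_0I$ gives
$$\|(\mathbf N-z)^{-1}\mathbf K^0\tilde w\|^2\le\sup_{\lambda\in\mathbb R}\frac{|\alpha_1\lambda+\alpha_0|}{|\lambda-z|^2}\ \tilde w^*\mathbf K^0\tilde w\to0 .$$
Therefore $(\mathbf N-z)^{-1}v-(\mathbf L-z)^{-1}v\to0$.

By Lemma A.4, $V_\infty^\top GV_\infty\to M_\infty=\operatorname{diag}(\Gamma,U^\top(I+zQ)U)$. Woodbury's identity then gives $p^{-1}J^\top(\mathbf L-z)^{-1}J\to\Phi$, which proves the first assertion.

Since $\mathbf L$ is bounded, $\Phi$ is the Stieltjes transform of a compactly supported matrix measure of total mass $\lim J^\top J/p$. The measures $\mathcal I\mapsto p^{-1}J^\top\Pi_{\mathcal I}J$ thus converge to it weakly in probability. Outside $\mathcal S$ the function $\Phi$ is meromorphic, so there the limit consists of the atoms $-\operatorname{Res}\Phi$.

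Apply Lemma A.5 to $\mathbf L$. The atom at $\rho$ equals $\Gamma W_0(W^\top M_\infty'W)^{-1}W_0^\top\Gamma$, evaluated at $\rho$, where the columns of $W$ are a basis of
$$\ker(I+A_\infty M_\infty)=\{(w_0,-\Gamma w_0):H_\infty w_0=0\}.$$
On this kernel, $\Gamma w_0=0$ forces $w_0=H_\infty w_0=0$. Hence $\Gamma W_0$ has full column rank, which proves the rank assertion. ∎

### A.4. Proof of Lemmas A.1–A.5

**Proof of Lemma A.1.** For $\varphi\in\{\sigma_j,\sigma_j'\}$, let $F_\varphi(a,a',c)=\mathbb E\varphi(u)\varphi(u')$, where $(u,u')$ is centered Gaussian with variances $a,a'$ and covariance $c$.

(a) Integration against the Gaussian density shows that $F_\varphi$ is holomorphic near $(\tau_{j-1}^2,\tau_{j-1}^2,0)$, and that $\mathbb E\varphi^2(\sqrt a\xi)$ is holomorphic near $\tau_{j-1}^2$. Composition gives the regularity claims. Centering gives $F_{\sigma_j}(\tau_{j-1}^2,a',0)=0$. By induction, $\kappa(\tau_0^2,q',0)=\kappa(q,\tau_0^2,0)=0$, and (3) follows.

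(b) By Mehler's formula, the matrix $(\mathbb E\varphi(u_i)\varphi(u_{i'}))$ equals $\sum_{m\ge0}D_m\mathbf K_{\mathrm{CK},j-1}^{\circ m}D_m$. The diagonal matrices $D_m$ depend only on the $q_i$. The radial parts obey the same recursions with the same $D_m$, starting from $0\preceq X^\top X$. By the Schur product theorem, the recursions preserve the order between positive semidefinite matrices. This gives $0\preceq\mathbf K^0\preceq\mathbf K$.

For the lower bound, keep only the term $m=1$, in which $D_1=\operatorname{diag}\mathbb E\sigma_j'(\sqrt{v_{j-1}(q_i)}\xi)$. Then use $\mathbf K_{\mathrm{NTK},j}\succeq\mathbf K_{\mathrm{CK},j}$.

(c) We have $F_\varphi(a,a',\sqrt a\varrho)=\mathbb E[\varphi(\sqrt a\xi)\Psi(\xi)]$, where
$$\Psi(\xi)=\int\frac{\varphi(x)}{\sqrt{2\pi(a'-\varrho^2)}}\exp\Big(-\frac{(x-\varrho\xi)^2}{2(a'-\varrho^2)}\Big)dx .$$
For complex $(a',\varrho)$ near $(\tau_{j-1}^2,0)$, this is holomorphic and $|\Psi(\xi)|\le Ce^{\xi^2/8}$. Hence $|F_\varphi|\le C(\mathbb E\varphi^2(\sqrt a\xi))^{1/2}$ on a neighborhood that does not depend on $a>0$.

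Let $\varrho_j(x,\varrho)$ be the layer-$j$ CK function divided by $\sqrt{v_j(q)}$, so that $\varrho_0=\varrho$. Suppose $\varrho_{j-1}$ is holomorphic and bounded on a polydisc, uniformly in $q$, and vanishes at the origin. By Cauchy's estimates it is uniformly small on a smaller polydisc. The preceding bound and centering then give the same properties for $\varrho_j$.

For Lipschitz activations, $v_j(q)\le Cq$ when $q\ge\tau_0^2/2$, and $|F_{\sigma_j'}|\le C$. This proves (c) for both kernels. ∎

**Proof of Lemma A.2.** (a) We have $|\mathring y|\le2R$, and $\mathbb E\mathring y^{2m}\le C_mR^{2m-\gamma}\le C_mR^{2m}/p$ for $m\ge2$. Lemma A.6 bounds the $m$-th moment of the centered quadratic form by $C_m\varepsilon^{2m}$. Rosenthal's inequality gives the bounds for linear forms. The bound on $r$ follows from (2).

(b) The self-adjoint dilation of $\mathring X$ is a sum of independent centered matrices, one for each entry $\mathring y_{li}$, each of norm $O(\varepsilon)$. In Lemma A.8 we have $\bar\sigma=O(1)$ and $\sigma_*=O(p^{-1/2})$. Taking $x=(\log n)^2$ shows that, w.o.p., its spectrum is within $o(1)$ of that of the Gaussian model. The Gaussian norm is bounded w.o.p., and Lemma 2.3 completes the proof.

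(c) Write $x_i$ for $\mathring x_i$. Put $E_i=x_ix_i^\top-C_i/p$, $Z_{ij}=\operatorname{tr}E_iE_j$ for $i\ne j$, and $Z_{ii}=0$. For $i\ne j$, part (a) gives
$$O_{ij}^2-Z_{ij}-\frac{T_{ij}}p=\frac{x_i^\top C_jx_i+x_j^\top C_ix_j-2T_{ij}}p\prec\frac{\varepsilon^2}p .$$
It remains to show that $\|Z\|\to0$.

Fix an index set $\mathcal J$, and condition on the samples outside it. The rows $h_i=(Z_{ij})_{j\notin\mathcal J}$, $i\in\mathcal J$, are then independent. By (a) and (b),
$$\|h_i\|^2\le2\|O\|^2\max_jO_{ij}^2+C/p\prec\varepsilon^2\quad\text{w.o.p.}$$
Suppose the conditioned samples form a matrix of bounded norm. Then $\|\sum_{j\notin\mathcal J}w_jE_j\|_F\le C$ for every unit vector $w$, and Lemma A.6 gives
$$\mathbb E_i(h_i^\top w)^2\le C\,\mathbb E\mathring y^4/p^2\le C\varepsilon^4/p .$$
Apply Lemma A.9 to the matrices $h_ih_i^\top\mathbf 1_{\{\|h_i\|^2\le n^\theta\varepsilon^2\}}$ at level $n^{2\theta}\varepsilon^2$. This shows $\|Z_{\mathcal J,\mathcal J^c}\|\prec\varepsilon$, uniformly in $\mathcal J$.

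Finally, $Z$ is four times the average of these blocks over all $\mathcal J$. All entries are polynomially bounded, so Minkowski's inequality for high moments gives $\|Z\|\prec\varepsilon$. ∎

**Proof of Lemma A.3.** Let $O'$ be the off-diagonal part of $X'^\top X'$. The diagonal of $X'^\top X'$ is $\tau_0^2I+o(1)$. Hence $O'-O$ equals $o(1)$ plus a bounded number of terms $ff'^\top$. In each term both factors have bounded norm, and one is a column of $J/\sqrt p$. It follows that $\max_{i,j}|O'_{ij}|\to0$.

For any matrices, $(ff'^\top)\circ D=\operatorname{diag}(f)D\operatorname{diag}(f')$ and $\|D\circ D'\|\le\|D\|\|D'\|$. Therefore
$$O'\circ O'-O\circ O=(O'-O)\circ(O'+O)\to0.$$

Uniformly in $i\neq j$, Lemma A.1(a) gives
$$(\mathbf K-\mathbf K^0)_{ij}=\partial_s\kappa(q_i',q_j',0)\,O'_{ij}+(\alpha_3+o(1))\,O_{ij}'^2 .$$
The $o(1)$ part is negligible by the Schur test, since $\sum_jO_{ij}'^2\le\|O'\|^2$. The first term is a power series $\sum_{m,m'}b_{mm'}D^mO'D^{m'}$ with $D=\operatorname{diag}(q_i'-\tau_0^2)\to0$, so it equals $\alpha_1O'+o(1)$. The diagonal entries of $\mathbf K-\mathbf K^0$ are $\alpha_0+\alpha_1\tau_0^2+o(1)$. Lemma A.2(c) completes the proof. ∎

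**Proof of Lemma A.4.** Write $X,x_j$ for $\mathring X,\mathring x_j$. Let $X_j$ be $X$ without column $j$, and put $G_j=(X_j^\top X_j-z)^{-1}$. Let $\underline G$ and $\underline G_j$ be the resolvents of $XX^\top$ and $X_jX_j^\top$. Define
$$b_j(v)=X_jG_jv_{-j},\qquad \delta_j(v)=v_j-x_j^\top b_j(v).$$
Then $\|b_j(v)\|\le C\|v_{-j}\|$, and the Schur complement formula gives
$$G_{jj}^{-1}=-z(1+x_j^\top\underline G_jx_j),\quad (Gv)_j=G_{jj}\delta_j(v),\quad u^\top Gv-u_{-j}^\top G_jv_{-j}=G_{jj}\delta_j(u)\delta_j(v).\tag{10}$$

*Diagonal entries.* Replace the columns by Gaussian ones, one at a time, as in Yaskov (2016). Adding a column $x$ to a matrix with resolvent $\underline G'$ changes $\operatorname{tr}C_a\underline G'$ by
$$-x^\top\underline G'C_a\underline G'x\,/\,(1+x^\top\underline G'x).$$
The denominator and its conditional mean both have modulus at least $\Im z/|z|$. Replacing the two quadratic forms by their means therefore costs $o(1)$ in $L^1$, for either law of $x$. The two laws give the same means. By Lemma 2.3, $p^{-1}\mathbb E\operatorname{tr}C_a(\underline G-Q)\to0$.

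Each such rank-one change is at most $C/\Im z$, so Azuma's inequality gives concentration of this trace. With Lemma A.2(a) and (10), we obtain $\max_j|G_{jj}-g_j|=o(1)$ w.o.p.

*Concentration.* Admissibility gives $\mathbb E|v_j|^{2m}\le C_m\varepsilon^{m-1}/p$. By Rosenthal's inequality, $\mathbb E|\|v\|^2-\mathbb E\|v\|^2|^m\le C_m\varepsilon^{m/2}$ for even $m$. This proves the first claim and bounds all moments of $\|v\|$. The last claim follows from (10) and Lemma A.2(a).

Let $\mathbb E_j$ integrate over $x_j$, and put $\Lambda_j=1+\|u_{-j}\|+\|v_{-j}\|$. For admissible $u$ and integers $m\ge1$,
$$\mathbb E_j|\delta_j(u)\delta_j(v)|^m\le C_m\Lambda_j^{2m}\varepsilon^{m-1}/p.\tag{11}$$
For deterministic $u$ and even $m$, add $C_m|u_j|^m\Lambda_j^m\varepsilon^{m/2-1}/p$ on the right. Reveal the columns successively and apply (10) and Lemma A.7(a). This gives
$$\mathbb E|u^\top Gv-\mathbb Eu^\top Gv|^m\le C_m\varepsilon^{m/2}$$
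for all even $m$. Thus $u^\top Gv-\mathbb Eu^\top Gv\to0$ a.s.

*Expectation.* Since $\sum_j\mathbb E|u_j\delta_j(v)|=O(1)$, we may replace $G_{jj}$ by $g_j$ to obtain
$$\mathbb Eu^\top Gv=\sum_jg_j\mathbb E[u_jv_j]-\sum_jg_j\mathbb E[u_jx_j]^\top\mathbb Eb_j(v)+o(1).$$
Let $\bar b=\mathbb E[XGv]$. Applying (10) and (11) with $u=X^\top\beta$ gives $\|\bar b-\mathbb Eb_j(v)\|\le C/p$. Also, $\|\mathbb Eu_jx_j\|\le C/p$. Hence
$$\mathbb Eu^\top Gv=\sum_jg_j\mathbb E[u_jv_j]-e_u^\top\bar b+o(1).\tag{12}$$
For $u=X^\top\beta$, the error is uniform over unit vectors $\beta$, and (12) reads $(I+\Sigma)\bar b=e_v+o(1)$. Thus $\bar b=-zQe_v+o(1)$. Substitution into (12) finishes the proof. ∎

**Proof of Lemma A.5.** By Lemma A.2(b) and Vitali's theorem, $V^\top GV\to M$ locally uniformly outside $\mathcal S$. The limit $M$ is the Stieltjes transform of a positive semidefinite matrix measure on $\mathcal S$. We have
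$$\det(S+VAV^\top-z)=\det(S-z)\det(I+AV^\top GV),$$
and $\det H\to1$ at infinity. By Hurwitz's theorem, the zeros of $\det H$ are real, and they count the outliers according to their orders. Weyl's inequality absorbs the $o(1)$ term.

On the range of $A$, put $E(z)=A^{-1}+M(z)$, with $M$ compressed to this range. Then $\det H$ is a nonzero constant times $\det E$. Also, $\ker H=\ker E$, and $H^{-1}A$ is $E^{-1}$ extended by zero.

Suppose $w\in\ker H(\rho)$ is real and $w^\top M'(\rho)w=0$. Then the matrix measure annihilates $w$, so $M(\rho)w=0$ and $w=H(\rho)w=0$. Hence $W^\top M'(\rho)W$ is positive definite. Take the Schur complement with respect to the kernel of the symmetric matrix $E(\rho)$. It shows that the zero has order $k_\rho$ and that
$$\operatorname{Res}_{z=\rho}H^{-1}A=W(W^\top M'(\rho)W)^{-1}W^\top .$$
On a small circle around $\rho$, Woodbury's identity writes the perturbed resolvent as $G-GVH^{-1}AV^\top G+o(1)$. Integration over this circle gives the projection. ∎

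### A.5. Auxiliary lemmas

The proofs above use the following known results.

**Lemma A.6** (Bai & Silverstein, 2004, Lemma 2.2). *If $y$ has i.i.d. standardized entries and $m\ge2$, then*
$$\mathbb E|y^\top Dy-\operatorname{tr}D|^m\le C_m\big[(\mathbb Ey_1^4\operatorname{tr}DD^*)^{m/2}+\mathbb E|y_1|^{2m}\operatorname{tr}(DD^*)^{m/2}\big].$$

**Lemma A.7** (Burkholder, Rosenthal, von Bahr–Esseen). *Let $(Z_j)$ be martingale differences with respect to $(\mathcal F_j)$.*

*(a) For $m\ge2$, $\mathbb E|\sum Z_j|^m\le C_m\mathbb E(\sum\mathbb E[|Z_j|^2\mid\mathcal F_{j-1}])^{m/2}+C_m\sum\mathbb E|Z_j|^m$.*

*(b) For $m\ge2$, $\|\sum Z_j\|_{L^m}^2\le C_m\sum\|Z_j\|_{L^m}^2$.*

*(c) For independent real $Z_j$ and $1\le m\le2$, $\mathbb E|\sum Z_j|^m\le2\sum\mathbb E|Z_j|^m$.*

**Lemma A.8** (Brailovskaya & van Handel, 2024, spectrum universality). *Let $Y$ be a sum of independent centered self-adjoint $d\times d$ matrices of norm at most $b$. Let $Y'$ be the centered Gaussian matrix with the same covariance. Put $\bar\sigma^2=\|\mathbb EY^2\|$ and $\sigma_*^2=\sup_{\|v\|=\|w\|=1}\mathbb E|v^*Yw|^2$. With probability at least $1-de^{-x}$, the spectra of $Y$ and $Y'$ are within Hausdorff distance*
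$$C\big(\sigma_*x^{1/2}+b^{1/3}\bar\sigma^{2/3}x^{2/3}+bx\big).$$

**Lemma A.9** (Matrix Chernoff inequality; Tropp, 2012). *Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|Y_i\|\le b$ and $\|\sum\mathbb EY_i\|\le m$. For $x\ge\mathrm em$,*
$$\mathbb P\big(\|\textstyle\sum Y_i\|\ge x\big)\le d\,(\mathrm em/x)^{x/b}.$$
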